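\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\fg}{\hat f_{\mathrm{GNW}}}
\newcommand{\Rg}{\mathcal{R}_g}

\title{Risk Bounds for Node Regression on Latent Position\\
Random Graphs via Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The label of a node in a graph can be predicted by the mean label of its
neighbors. Gjorgjevski, Keriven, Barthelm\'e and De Castro showed that, in a
Latent Position Model, the variance of this prediction is at most a constant
divided by the expected degree, and that its risk has the Nadaraya--Watson
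rate. Their proof decouples each edge from the random degree.

We prove the variance bound in a few lines from the variances of two sums, the
numerator and the denominator of the noiseless average. The risk bounds need
only the second of these. The proof uses no decoupling, no conditional law of
the neighbors and no binomial calculation. It gives smaller constants under the
same assumptions, and the variance bound extends to fixed latent positions.
\end{abstract}

\section{Introduction}

Consider a graph on $n+1$ nodes in which nodes $1,\dots,n$ carry real labels
$y_1,\dots,y_n$, and the label of node $n+1$ is to be predicted. Let
$A_i\in\{0,1\}$ indicate an edge between nodes $i$ and $n+1$.

\paragraph{Graphical Nadaraya--Watson Estimator (GNW)}
\citet{GKBD} study the prediction
\begin{equation}\label{eq:gnw}
  \fg=\frac{1}{N_*}\sum_{i=1}^n A_iy_i,
  \qquad N=\sum_{i=1}^n A_i,\qquad N_*=\max(N,1),
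\end{equation}
which is $0$ at an isolated node. Their main result is that, on a latent
position graph with length-scale $h_g$, GNW has the rate of a Nadaraya--Watson
(NW) estimator with bandwidth $h_g$. It consists of a \emph{Sharp Variance
Bound}, valid for every link function, and of the pointwise and global
\emph{risk bounds} that they derive from it. We prove all of these statements.
Their second estimator, built on estimated distances, has a separate analysis
and is not considered here.

\paragraph{Second moments suffice}
The difficulty in \eqref{eq:gnw} is that the denominator is random, may be
small, and is correlated with the numerator. We remove it before averaging over
the graph. On every realization, the squared error (averaged over the label
noise) is bounded by a \emph{quadratic polynomial} in two sums of independent
variables. The expectation of this polynomial involves only their means and
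variances.

\subsection{Background on the Latent Position Model}

In the Latent Position Model (LPM) of \citet{Hoff}, node $i$ has an unobserved
position $x_i\in\mathbb{R}^d$. Given the positions, edges appear independently,
with probability $k(x_i,x_j)$ for the pair $\{i,j\}$. The variance bound allows
any measurable link function $k$ with values in $[0,1]$. The risk bounds
concern
\begin{equation}\label{eq:link}
  k(x,z)=\alpha K\left(\frac{\|x-z\|}{h_g}\right),
  \qquad 0<\alpha\le 1,\quad h_g>0 .
\end{equation}
All bounds hold for every $n$, so $\alpha$ and $h_g$ may depend on $n$.

\subsection{Framework and Notation}

We write $\I[\cdot]$ for an indicator, $m$ for Lebesgue measure, $B_r(x)$ for
the closed Euclidean ball, and $v_d=m(B_1(0))$. The positions
$x_1,\dots,x_{n+1}$ are i.i.d.\ with density $p$ and support $Q$. We fix
$x_{n+1}=x\in Q$ and write
\[
  A_i=\I[U_i\le k(x,x_i)],\qquad y_i=f(x_i)+\epsilon_i,\qquad 1\le i\le n,
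\]
where $f$ is measurable and the $U_i$ are i.i.d.\ uniform on $[0,1]$. The three
families $(x_i)$, $(U_i)$ and $(\epsilon_i)$ are independent. The symbol $\E$
averages over all of them with $x$ fixed, and $\E_\epsilon$ averages over the
noise only. The noiseless sum and average are
\[
  F=\sum_{i=1}^n A_if(x_i),\qquad \bar f=\frac{F}{N_*}.
\]
The expected degree and the smoothed regression function at $x$ are
\begin{equation}\label{eq:DS}
  D=\E N=n\int_Q k(x,z)p(z)\,dz,\qquad
  S=\frac{\E F}{D}
   =\frac{\int_Q f(z)k(x,z)p(z)\,dz}{\int_Q k(x,z)p(z)\,dz},
\end{equation}
with $S=0$ if $D=0$. These are $d(x)$ and $S(f,x)$ in \citet{GKBD}. The
quantities to be bounded are the \emph{variance proxy}, the \emph{pointwise
risk} and the \emph{global risk}:
\[
  v(x)=\E\big[(\fg-S)^2\big],\qquad
  \Rg(x)=\E\big[(\fg-f(x))^2\big],\qquad
  \Rg=\int_Q\Rg(x)p(x)\,dx .
\]

\subsection{Related work}

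A bound $v(x)=O(1/D)$ appears in \citet{G23}, where it is proved by decoupling
and Bernstein's inequality. The closest work is
\citet{GKBD}.\footnote{We quote statements, constants and proofs from the arXiv
version. We have not compared them with the text of the 2026 journal version.}
There the degree is replaced by modified degrees indexed by sets of nodes. A
decoupling lemma and a factorization lemma then show that, apart from the
contribution of an isolated node, the error is a sum of uncorrelated terms. The
proof ends with the binomial inverse moment bound of
\citet[Lemma~4.1]{Gyorfi}.

One could also treat GNW as a partitioning estimate \citep[Chapter~4]{Gyorfi}
for the cell $\{(z,u):u\le k(x,z)\}$. One then conditions on the set of
neighbors, identifies the joint conditional law of their positions, and applies
the same binomial bound. That route gives a better coefficient for the
noiseless part than ours, but it relies on the i.i.d.\ structure of the sample.
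The proof below needs neither the conditional law nor the binomial bound.

Our ingredients are classical. Identity \eqref{eq:ratio} is the usual way to
handle a ratio in self-normalized importance sampling, and the noiseless
i.i.d.\ case of Theorem~\ref{thm:var} corresponds to
\citet[Theorem~2.1]{Agapiou} with weights in $\{0,1\}$. Their extension to
unbounded functions (Theorem~2.3) requires more than two moments, so it does
not cover the labels considered here. See also \citet{DL} for moments of ratios
in kernel regression. Bounds on an inverse moment by a mean and a variance, as
in Lemma~\ref{lem:inv}, are studied by \citet{Lew} and \citet{Wooff}. Bounding
the bias on each realization is the method of \citet[Theorem~5.2]{Gyorfi} for
the window kernel. The degree estimate \eqref{eq:deg} and the splitting of $Q$
in Appendix~B follow \citet{GKBD}. Our contribution is to combine these steps
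into a proof that uses only second moments. None of the cited results is
assumed.

\subsection{Outline}

Section~\ref{sec:var} proves the variance bound. Sections~\ref{sec:bias}
and~\ref{sec:global} treat the pointwise and global risks.
Section~\ref{sec:disc} compares constants and discusses fixed positions. The
appendix contains two short calculations.

\section{The Graphical Nadaraya--Watson (GNW) estimator}

The following two assumptions are in force throughout. These and all later
assumptions are those of \citet{GKBD}.

\begin{assumption}\label{ass:f}
$|f|\le B$ on $Q$.
\end{assumption}

\begin{assumption}\label{ass:noise}
The $\epsilon_i$ are independent and centered, with
$\E[\epsilon_i^2]\le\sigma^2<\infty$.
\end{assumption}

Since $\fg=\bar f+N_*^{-1}\sum_iA_i\epsilon_i$, for every real $t$ we have
\begin{equation}\label{eq:noise}
  \E_\epsilon\big[(\fg-t)^2\big]
  =(\bar f-t)^2+\frac{1}{N_*^2}\sum_{i=1}^nA_i\,\E[\epsilon_i^2]
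  \le(\bar f-t)^2+\frac{\sigma^2}{N_*}.
\end{equation}
We take $t=S$ for the variance and $t=f(x)$ for the risk.

\subsection{A Variance Bound}\label{sec:var}

\begin{theorem}[Sharp Variance Bound]\label{thm:var}
For any link function $k$ and any $x\in Q$ with $D>0$,
\[
  v(x)\le\frac{4B^2+2\sigma^2}{D}.
\]
\end{theorem}

Both $N$ and $F$ are sums of independent terms, so
\begin{equation}\label{eq:two}
  \Var N\le\sum_{i=1}^n\E[A_i^2]=D,\qquad
  \Var F\le\sum_{i=1}^n\E[A_i^2f(x_i)^2]\le B^2D .
\end{equation}
This is all that the proof uses about the distribution of the graph.

\begin{lemma}\label{lem:inv}
If $D>0$, then $\E[1/N_*]\le 2/D$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:parabola}
  \frac{D^2}{N_*}\le (N-D)^2+2D-N .
\end{equation}
For $N=0$ this reads $D^2\le D^2+2D$. For $N\ge1$ it follows from the identity
$D^2/N=(N-D)^2/N+2D-N$. The right side of \eqref{eq:parabola} has expectation
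$\Var N+D\le 2D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
We have $N\bar f=F$ and $|\bar f|\le B$, also when $N=0$. As $\E F=DS$,
\begin{equation}\label{eq:ratio}
  D(\bar f-S)=(F-\E F)-(N-D)\bar f .
\end{equation}
Squaring and using \eqref{eq:two},
\[
  D^2\,\E\big[(\bar f-S)^2\big]\le 2\Var F+2B^2\Var N\le 4B^2D .
\]
By \eqref{eq:noise} with $t=S$ and Lemma~\ref{lem:inv},
$v(x)\le 4B^2/D+2\sigma^2/D$.
\end{proof}

The bound is called sharp because of the following lower bound of
\citet{GKBD}. Appendix~A derives it from \eqref{eq:noise}.

\begin{lemma}\label{lem:lower}
If $D>0$ and $\E[\epsilon_i^2]\ge\sigma_0^2$ for all $i$, then
$v(x)\ge\sigma_0^2(1-e^{-D})^2/D$.
\end{lemma}

\subsection{Bias and Risk of GNW}\label{sec:bias}

We now take the link function \eqref{eq:link} and add three conditions.

\begin{assumption}[Kernel]\label{ass:K}
For some $M_1,M_2>0$ and all $t\ge0$,
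$\frac12\I[t\le M_1]\le K(t)\le\I[t\le M_2]$.
\end{assumption}

\begin{assumption}[Regression function]\label{ass:holder}
For some $0<a\le1$ and $L>0$, and all $z,z'\in Q$,
$|f(z)-f(z')|\le L\|z-z'\|^a$.
\end{assumption}

\begin{assumption}[Domain]\label{ass:Q}
For some $r_0,c_0>0$, all $z\in Q$ and all $0<r\le r_0$,
$m(Q\cap B_r(z))\ge c_0v_dr^d$.
\end{assumption}

Every neighbor of node $n+1$ lies close to $x$. We can therefore compare
$\bar f$ with $f(x)$ directly, without passing through $S$ or
Theorem~\ref{thm:var}. Let
\[
  p_0(x)=\inf\{p(z):z\in Q\cap B_{M_1h_g}(x)\}.
\]

\begin{theorem}[Pointwise risk bound]\label{thm:pw}
Under Assumptions~\ref{ass:K}--\ref{ass:Q}, if $M_1h_g\le r_0$, then for every
$x\in Q$,
\[
  \Rg(x)\le L^2M_2^{2a}h_g^{2a}
  +(B^2+\sigma^2)\min\left\{1,\;
  \frac{4}{c_0v_dM_1^d\,n\alpha h_g^d\,p_0(x)}\right\},
\]
where the minimum is $1$ if $p_0(x)=0$.
\end{theorem}

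\begin{proof}
Almost surely, $A_i=1$ implies $\|x_i-x\|\le M_2h_g$. So if $N\ge1$, then
$\bar f$ is an average of numbers within $L(M_2h_g)^a$ of $f(x)$. If $N=0$,
then $(\bar f-f(x))^2\le B^2=B^2/N_*$. Hence \eqref{eq:noise} with $t=f(x)$
gives
\[
  \Rg(x)\le L^2(M_2h_g)^{2a}+(B^2+\sigma^2)\,\E[1/N_*].
\]
The last expectation is at most $1$. When $p_0(x)>0$, apply
Lemma~\ref{lem:inv} together with
\begin{equation}\label{eq:deg}
  D\ge\frac{n\alpha}{2}\int_{Q\cap B_{M_1h_g}(x)}p(z)\,dz
   \ge\frac{n\alpha}{2}\,p_0(x)\,c_0v_d(M_1h_g)^d,
\end{equation}
which holds by Assumptions~\ref{ass:K} and~\ref{ass:Q}.
\end{proof}

\subsection{Global risk}\label{sec:global}

It remains to integrate over $x$. For a density bounded below we obtain the NW
rate.

\begin{theorem}[Risk bound 1]\label{thm:r1}
Under Assumptions~\ref{ass:K}--\ref{ass:Q}, if $p\ge p_0>0$ on $Q$ and
$M_1h_g\le r_0$, then
\[
  \Rg\le C_1h_g^{2a}+\frac{C_2}{n\alpha h_g^d},\qquad
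  C_1=L^2M_2^{2a},\quad C_2=\frac{4(B^2+\sigma^2)}{p_0c_0v_dM_1^d}.
\]
\end{theorem}

\begin{proof}
Use $p_0(x)\ge p_0$ in Theorem~\ref{thm:pw} and integrate against $p$.
\end{proof}

The second bound allows densities that approach zero, such as the Gaussian.

\begin{theorem}[Risk bound 2]\label{thm:r2}
Under Assumptions~\ref{ass:K}--\ref{ass:Q}, suppose that $\int p^{1/2}<\infty$
and that $|p(z)-p(z')|\le H\|z-z'\|^b$ on $Q$, for some $0<b\le1$ and $H>0$. If
$h_g\le\min(r_0/M_1,1)$, then
\[
  \Rg\le C_1h_g^{\min(2a,b/2)}+\frac{C_2}{n\alpha h_g^{d+b}},
\]
where
\[
  C_1=L^2M_2^{2a}+\sqrt2\,(B^2+\sigma^2)H^{1/2}M_1^{b/2}\int p^{1/2},\qquad
  C_2=\frac{4(B^2+\sigma^2)}{c_0v_dHM_1^{d+b}} .
\]
\end{theorem}

The proof, in Appendix~B, uses the first entry of the minimum in
Theorem~\ref{thm:pw} where $p$ is small, and the second entry elsewhere.

\subsection{Discussion}\label{sec:disc}

Theorems~\ref{thm:var}, \ref{thm:pw}, \ref{thm:r1} and~\ref{thm:r2} imply the
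four theorems with the same names in \citet{GKBD}. The factors listed below
decrease, and all others are unchanged.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & \citet{GKBD} & Here\\
\midrule
Variance bound & $9B^2+2\sigma^2$ & $4B^2+2\sigma^2$\\
Risk bounds, bias term & $4L^2$ & $L^2$\\
Risk bounds, variance term & $36B^2+8\sigma^2$ & $4(B^2+\sigma^2)$\\
Risk bound 2, low density term & $8B^2+2\sigma^2$ & $\sqrt2\,(B^2+\sigma^2)$\\
\bottomrule
\end{tabular}
\end{center}

The decoupling proof needs each term $A_i(y_i-S)$ to be centered, and its
authors note that this ties it to the random design. Identity \eqref{eq:ratio}
centers only the totals $F$ and $N$. Thus Theorem~\ref{thm:var} holds with the
same proof, and with $D=\E N$ and $S=\E F/D$, whenever the pairs $(x_i,U_i)$
are \emph{pairwise} independent and the noise is independent of the whole
family. The pairs need not have the same law. In particular the positions may
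be fixed, in which case
\[
  D=\sum_{i=1}^nk(x,x_i),\qquad
  S=\frac{\sum_{i=1}^nk(x,x_i)f(x_i)}{\sum_{i=1}^nk(x,x_i)} .
\]
Here $S$ is exactly the NW estimator computed from the latent positions and the
noiseless labels.

\section{Conclusion}

The variance bound for GNW follows from the two variances in \eqref{eq:two},
the inequality \eqref{eq:parabola} and the identity \eqref{eq:ratio}. The NW
rate needs less: neighbors are close in the latent space, the expected degree
is at least of order $n\alpha h_g^d$, and the variance of the degree does not
exceed its mean.

\section*{Appendix: Proofs}

\subsection*{A\quad The variance lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
The equality in \eqref{eq:noise} gives $v(x)\ge\sigma_0^2\,\E[N/N_*^2]$. Since
$N/N_*=\I[N>0]$, the Cauchy--Schwarz inequality gives
$\mathbb{P}(N>0)^2\le D\,\E[N/N_*^2]$. Finally,
$\mathbb{P}(N=0)=(1-D/n)^n\le e^{-D}$.
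\end{proof}

\subsection*{B\quad Global risk for H\"older densities}

\begin{proof}[Proof of Theorem~\ref{thm:r2}]
Let $\eta=H(M_1h_g)^b$. If $p(x)\ge2\eta$, the H\"older condition gives
$p_0(x)\ge p(x)-\eta\ge\eta$. The remaining points have mass
$\int_{\{p<2\eta\}}p\le\sqrt{2\eta}\int p^{1/2}$. Integrating
Theorem~\ref{thm:pw} over the two regions yields
\[
  \Rg\le L^2M_2^{2a}h_g^{2a}
  +(B^2+\sigma^2)\left(\sqrt{2\eta}\int p^{1/2}
  +\frac{4}{c_0v_dM_1^d\,n\alpha h_g^d\,\eta}\right).
\]
Substitute the value of $\eta$. As $h_g\le1$, both $h_g^{2a}$ and $h_g^{b/2}$
are at most $h_g^{\min(2a,b/2)}$.
\end{proof}

\end{document}
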